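# AN EXACT CONVERGENCE CRITERION FOR POLYAK'S GRADIENT-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=x_n-A(x_n)$ for an equation $F(x)=0$ in Banach spaces, under Polyak's conditions $\|F-F'A\|\le\gamma\|F\|$, $\gamma<1$, and $\|A\|\le\lambda\|F\|$. The derivative $F'$ has a given modulus of continuity at the starting point, and possibly a compatible modulus on the whole domain. We find a condition that is necessary and sufficient for the iterates of all problems with these data to stay in a given ball and converge. The error bounds are best possible. Under the center-Lipschitz condition alone, the optimal bound on the initial residual is more than twice the bound of Argyros and George. When a Lipschitz constant larger than the center-Lipschitz constant is also known, the optimal bound exceeds Polyak's as well.

**2020 Mathematics Subject Classification:** 65J15, 65H10, 47J25, 49M15.

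**Keywords:** Gradient-type methods, semilocal convergence, center-Lipschitz condition, modulus of continuity, optimal error bounds.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be Fréchet-differentiable. We seek a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

by the one-step method

$$x_{n+1}=x_n-A(x_n),\qquad n=0,1,2,\dots, \tag{1.2}$$

where $x_0\in D$ and $A:D\to X$. Newton's method, its damped and underdetermined versions, and the gradient method $A(x)=aF'(x)^*F(x)$ in Hilbert spaces all have this form. Polyak [8] treated them together by assuming

$$\|F(x)-F'(x)A(x)\|\le\gamma\|F(x)\|,\qquad \|A(x)\|\le\lambda\|F(x)\|, \tag{1.3}$$

with $\gamma<1$. The first inequality is also the defining condition of inexact Newton methods [3]. The derivative need not be invertible.

A semilocal theorem for (1.2) says how small $\|F(x_0)\|$ must be, and how large a ball around $x_0$ must lie in $D$. If $F'$ has Lipschitz constant $L$, Polyak's smallness condition is

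$$\lambda^2L\|F(x_0)\|<2(1-\gamma). \tag{1.4}$$

Argyros and George [1, Theorem 2.1] assumed only the center-Lipschitz condition $\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|$. They obtained linear convergence when

$$h:=\lambda^2L_0\|F(x_0)\|\le 2\big(9-\gamma-4\sqrt{5-\gamma}\,\big). \tag{1.5}$$

Polyak and Tremba [9] later enlarged the convergence domain of the underdetermined Newton method with a Lipschitz derivative by changing the step sizes. For full steps their condition is again (1.4), with $\gamma=0$. There are also Kantorovich-type theorems for Newton's method under center conditions [5], [6], and under both conditions together [2]. These require $F'(x_0)$ to be invertible and do not cover the class (1.3). For that class, (1.4) and (1.5) are the best conditions we know of.

In this paper we determine the optimal condition. Theorem 2.1 gives a scalar majorizing sequence for general moduli of continuity. Theorem 2.2 shows that this sequence describes the worst case exactly, at all steps simultaneously, already for maps $\mathbb R^2\to\mathbb R$. The consequences in the Lipschitz setting are as follows. In both, $D$ must contain the ball given by Theorem 2.1.

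* With the center-Lipschitz condition alone, convergence is guaranteed if and only if $h\le H(\gamma)$, where
$$\frac{(1-\gamma)^2}{4}+\frac{(1-\gamma)^3}{48}\le H(\gamma)\le\frac{(1-\gamma)^2}{4}+\frac{(1-\gamma)^3}{20}.$$
In particular $H(0)=0.295\ldots$, while the right side of (1.5) is $0.111\ldots$ at $\gamma=0$.

* With both constants $L_0\le L$, the optimal condition can be checked in $\lceil (L/L_0-1)/2\rceil$ scalar steps. It is strictly weaker than (1.4) whenever $L_0<L$. For $\gamma=0$ and $L/L_0\le3+2\sqrt2$ it reads $\lambda^2\sqrt{L_0L}\,\|F(x_0)\|<2$.

Optimality always refers to the class of all pairs $(F,A)$ with the given data. A particular method, such as Newton's method for a square system, may converge under weaker conditions.

Several of our tools are known. Majorizing sequences go back to Kantorovich [7], and majorant functions with a general modulus appear in [10]. Comparing two derivatives through $F'(x_0)$ is the device of [1] and [5]. The use of $L_0$ alongside $L$ to sharpen the first steps appears in [2]. Matching a bound with a worst-case instance is the viewpoint of performance estimation [4]. The new parts are the extremal construction, which shows that the majorant loses nothing, and the determination of the thresholds.

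Section 2 contains the convergence theorem, the proof of its optimality and the thresholds. Section 3 contains examples.

## 2. Semilocal Convergence

We write $\overline U(x,\rho)$ for the closed ball with center $x$ and radius $\rho$.

Let $\omega_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\omega_0(0)=0$. Let $\omega$ be either a subadditive function with the same properties, or $\omega\equiv\infty$. The second choice means that only a center condition is assumed. We require the compatibility condition

$$\omega_0(t+s)\le\omega_0(t)+\omega(s),\qquad s,t\ge0. \tag{2.1}$$

It holds if $\omega\equiv\infty$, and also for $\omega_0(t)=L_0t^p$ and $\omega(t)=Lt^p$ with $L_0\le L$ and $0<p\le1$.

Condition (2.1) is no real restriction. For finite $\omega$, the infimal convolution

$$\widetilde\omega_0(t)=\min_{0\le\tau\le t}\{\omega_0(\tau)+\omega(t-\tau)\}\le\omega_0(t) \tag{2.2}$$

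is continuous and nondecreasing, vanishes at $0$, and satisfies (2.1). Condition (ii) below remains true with $\widetilde\omega_0$ in place of $\omega_0$, as one sees by inserting a point of the segment $[x_0,x]$.

Given $\gamma\in[0,1)$, $\lambda>0$ and $\eta>0$, put

$$G(t,s)=\gamma s+\lambda\int_0^s\min\{\omega(\tau),\ \omega_0(t)+\omega_0(t+\tau)\}\,d\tau,$$

and define

$$t_0=0,\quad s_0=\lambda\eta,\quad t_{n+1}=t_n+s_n,\quad s_{n+1}=G(t_n,s_n),\quad t^*=\lim_{n\to\infty}t_n\in(0,\infty]. \tag{2.3}$$

The function $G$ is continuous and nondecreasing in each variable, and $G(t,0)=0$. Induction gives two facts.

* **(P1)** $s_n$ and $t_n$ are continuous and nondecreasing in $\eta$. They do not decrease when $\omega_0$ or $\omega$ is enlarged.
* **(P2)** If $s_{N+1}>s_N$ for some $N$, then $s_n\ge s_N>0$ for all $n\ge N$, and hence $t^*=\infty$.

**Theorem 2.1.** *Let $x_0\in D$ and suppose that:*

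(i) *$F:D\to Y$ is Fréchet-differentiable;*

(ii) *$\|F'(x)-F'(x_0)\|\le\omega_0(\|x-x_0\|)$ and $\|F'(x)-F'(y)\|\le\omega(\|x-y\|)$ for $x,y\in D$;*

(iii) *$\|F(x)-F'(x)A(x)\|\le\gamma\|F(x)\|$ for $x\in D$;*

(iv) *$\|A(x)\|\le\lambda\|F(x)\|$ for $x\in D$;*

(v) *$\|F(x_0)\|\le\eta$.*

*If $t^*<\infty$ and $\overline U(x_0,t^*)\subseteq D$, then the iterates (1.2) are well defined and converge to a solution $x^*\in\overline U(x_0,t^*)$ of (1.1). For all $n\ge0$,*

$$\|x_n-x_0\|\le t_n,\qquad \lambda\|F(x_n)\|\le s_n, \tag{2.4}$$

$$\|x_{n+1}-x_n\|\le s_n,\qquad \|x_n-x^*\|\le t^*-t_n. \tag{2.5}$$

*Proof.* The estimates (2.4) hold for $n=0$. Assume them for some $n$, and put $d=-A(x_n)$. By (iv), $\|d\|\le s_n$. Hence $\|x_{n+1}-x_0\|\le t_{n+1}$, and the segment $[x_n,x_{n+1}]$ lies in $D$.

Let $m(\tau)=\min\{\omega(\tau),\omega_0(t_n)+\omega_0(t_n+\tau)\}$. By (ii),

$$\|F'(x_n+\theta d)-F'(x_n)\|\le m(\theta s_n),\qquad 0\le\theta\le1.$$

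Apply the mean value inequality to $\theta\mapsto F(x_n+\theta d)-\theta F'(x_n)d$. This requires only a continuous bound on the derivative, not continuity of $F'$, and gives

$$\|F(x_{n+1})-F(x_n)-F'(x_n)d\|\le\int_0^{s_n}m(\tau)\,d\tau .$$

Together with (iii), this yields $\lambda\|F(x_{n+1})\|\le G(t_n,s_n)=s_{n+1}$. The induction is complete.

Since $\sum s_n=t^*<\infty$, the sequence $\{x_n\}$ is Cauchy, and its limit $x^*$ satisfies (2.5). Finally, $s_n\to0$ and $F$ is continuous, so $F(x^*)=0$. □

The proof uses (iii) and (iv) only at the iterates, so $A$ may depend on $n$.

We now show that the theorem cannot be improved with the same data. By a *planar problem* we mean a pair $(F,A)$ satisfying (i)–(v) in which $D=X=\mathbb R^2$ carries the maximum norm, $Y=\mathbb R$, $x_0=0$, $F$ is continuously differentiable, and $A$ is continuous.

**Theorem 2.2.** *Let $\omega_0,\omega,\gamma,\lambda,\eta$ be as above.*

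(a) *Let $\omega$ be finite. If $t^*<\infty$, there is a planar problem for which (2.4) and (2.5) are equalities for every $n$. If $t^*=\infty$, there is a planar problem with unbounded iterates.*

(b) *Let $\omega\equiv\infty$. If $t^*<\infty$, there is a sequence of planar problems along which each left side in (2.4) and (2.5) tends to the corresponding right side. If $s_{n+1}>s_n$ for some $n$, there is a planar problem with unbounded iterates.*

(c) *In either case, let $0<R<\infty$. The following holds if and only if $t^*\le R$: for every problem satisfying (i)–(v) with $\overline U(x_0,R)\subseteq D$, the iterates remain in $\overline U(x_0,R)$ and converge to a solution.*

*Proof.* (a) Multiplying $F,\omega_0,\omega,\eta$ by $\lambda$, we may assume that $\lambda=1$. In the construction, the derivative in the first variable oscillates as widely as (ii) permits. The second variable enters linearly and is used to satisfy (iii) and (iv).

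*Step 1: the step lengths.* Let $N$ be the first index with $s_{N+1}>s_N$, and let $N=\infty$ if there is none. Put

$$\ell_n=s_{\min\{n,N\}},\qquad u_0=0,\qquad u_{n+1}=u_n+\ell_n,\qquad I_n=[u_n,u_{n+1}].$$

The sequence $\{\ell_n\}$ is nonincreasing, and $u_n=t_n$ for $n\le N$. By (P2), $u_n\to t^*$ in all cases. For $0\le\tau\le\ell_n$ let

$$m_n(\tau)=\min\{\omega(\tau),\ \omega_0(u_n)+\omega_0(u_n+\tau)\}.$$

Each $m_n$ is nondecreasing and vanishes at $0$. By subadditivity and (2.1), both functions under the minimum have modulus of continuity $\omega$, and therefore so does $m_n$. Define a continuous function $\varphi$ on $\bigcup I_n$ by

$$\varphi(0)=0,\qquad \varphi(u_n+\tau)=\varphi(u_n)+(-1)^nm_n(\tau),\quad 0\le\tau\le\ell_n .$$

We claim that

$$|\varphi(u)|\le\omega(\eta),\qquad |\varphi(u)|\le\omega_0(|u|),\qquad |\varphi(u)-\varphi(u')|\le\omega(|u-u'|). \tag{2.6}$$

*Step 2: the ranges are nested.* The interval $J_n=\varphi(I_n)$ has length $a_n=m_n(\ell_n)\le\omega(\eta)$. Let $n_0\le\infty$ be the first index $n$ with

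$$\omega(\ell_n)<\omega_0(u_n)+\omega_0(u_{n+1}).$$

The left side is nonincreasing in $n$ and the right side is nondecreasing. Hence $a_n=\omega_0(u_n)+\omega_0(u_{n+1})$ is nondecreasing for $n<n_0$, and $a_n=\omega(\ell_n)$ is nonincreasing for $n\ge n_0$.

The intervals $J_n$ and $J_{n+1}$ share the endpoint $\varphi(u_{n+1})$ and lie on the same side of it, so the longer contains the shorter. Consequently there is an index $n_1\le n_0$, possibly infinite, such that

$$J_n\subseteq J_{n+1}\quad(n<n_1),\qquad J_n\supseteq J_{n+1}\quad(n\ge n_1). \tag{2.7}$$

*Step 3: proof of (2.6).* Since $0\in J_0$, (2.7) places every $J_n$ in an interval that contains $0$ and has length at most $\omega(\eta)$. This is the first inequality.

For $n\le n_0$, induction gives $(-1)^n\varphi(u_n)=-\omega_0(u_n)$. Therefore

$$-\omega_0(u_n)\le(-1)^n\varphi(u)\le\omega_0(u),\qquad u\in I_n,\ n\le n_0 .$$

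If $u\in I_n$ with $n>n_0$, then $\varphi(u)\in J_{n_0}$, so $|\varphi(u)|\le\omega_0(u_{n_0+1})\le\omega_0(u)$. This proves the second inequality.

For the third, let $u\in I_i$ and $u'\in I_j$ with $i\le j$, and use induction on $j-i$.

* If $j=i$, the inequality is the property of $m_i$ noted in Step 1.
* If $j=i+1$, then $\varphi(u)$ and $\varphi(u')$ lie on the same side of $\varphi(u_j)$. Their distance is thus at most $\max\{\omega(u_j-u),\omega(u'-u_j)\}\le\omega(u'-u)$.
* If $j\ge i+2$, then (2.7) gives $J_i\subseteq J_{i+1}$ or $J_j\subseteq J_{j-1}$. In the first case, replace $u$ by a point of $I_{i+1}$ at which $\varphi$ has the same value. In the second case, replace $u'$ by such a point of $I_{j-1}$. This lowers $j-i$ and does not increase $|u-u'|$.

Now set $\varphi=0$ on $(-\infty,0]$. If $t^*<\infty$, extend $\varphi$ to $t^*$ by uniform continuity and keep it constant beyond $t^*$. Then (2.6) holds on all of $\mathbb R$.

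*Step 4: the problem.* Fix $K\ge2+\omega(\eta)$. For $x=(u,v)$ define

$$F(x)=-\eta+\int_0^u\varphi(\tau)\,d\tau+Kv,\qquad A(x)=\Big(-p(x),\ \frac{(1+\gamma)F(x)+p(x)\varphi(u)}{K}\Big).$$

Here $p=|F|$ if $N=\infty$. If $N<\infty$, we take $p(x)=\min\{|F(x)|,b(u)\}$, where $b$ is a positive continuous function with $b(u_n)=\ell_n$ for all $n$.

Since $F'(x)=(\varphi(u),K)$, conditions (i) and (ii) follow from (2.6). Next, $F'(x)A(x)=(1+\gamma)F(x)$, which gives (iii). Both components of $A(x)$ are bounded by $|F(x)|$ in absolute value, which gives (iv). Finally, $F(0)=-\eta$.

*Step 5: the iterates.* We show by induction that $x_n$ has first coordinate $u_n$ and that $F(x_n)=(-1)^{n+1}\rho_n$, where $\rho_n=s_n$ for $n\le N$ and $\rho_n\ge\ell_n$ for all $n$.

This is clear for $n=0$. If it holds for $n$, then $p(x_n)=\ell_n$, so $x_{n+1}$ has first coordinate $u_{n+1}$. Moreover,

$$F(x_{n+1})=F(x_n)-F'(x_n)A(x_n)+\int_0^{\ell_n}\big(\varphi(u_n+\tau)-\varphi(u_n)\big)\,d\tau=(-1)^n\Big(\gamma\rho_n+\int_0^{\ell_n}m_n(\tau)\,d\tau\Big).$$

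For $n<N$ this gives $\rho_{n+1}=G(t_n,s_n)=s_{n+1}$. For $n\ge N$ it gives $\rho_{n+1}\ge G(t_N,s_N)>s_N=\ell_{n+1}$. The induction is complete.

If $t^*=\infty$, then $\|x_n\|\ge u_n\to\infty$. If $t^*<\infty$, then $N=\infty$. In that case step $n$ increases the first coordinate by $s_n$ and changes the second by at most $s_n$. Thus $\|x_j-x_n\|=t_j-t_n$ for $j\ge n$, and (2.4) and (2.5) are equalities.

(b) For $k\ge1$ let $\omega_k(t)=kt$, and let $\omega_{0,k}$ be given by (2.2) with $\omega_k$ in place of $\omega$. Then $\omega_{0,k}\uparrow\omega_0$. The corresponding functions $G_k$ increase to $G$, and by Dini's theorem they do so locally uniformly. Hence $s_n^{(k)}\uparrow s_n$ for each $n$. By monotone convergence, $\sum_{j\ge n}s_j^{(k)}\uparrow\sum_{j\ge n}s_j$.

A planar problem for $(\omega_{0,k},\omega_k)$ is also one for $(\omega_0,\infty)$, so the first assertion follows from (a). If $s_{n+1}>s_n$, then $s^{(k)}_{n+1}>s^{(k)}_n$ for large $k$, and the second assertion follows from (P2) and (a).

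(c) Sufficiency is Theorem 2.1. Let $t^*>R$. If $\omega$ is finite, the iterates constructed in (a) leave $\overline U(x_0,R)$. If $\omega\equiv\infty$, apply (a) to $(\omega_{0,k},\omega_k)$ with $k$ so large that $\sum_j s_j^{(k)}>R$. □

It remains to decide when $t^*$ is finite. In the next two theorems $\omega_0(t)=L_0t$ with $L_0>0$, and

$$h=\lambda^2L_0\eta,\qquad f_n=\lambda L_0s_n,\qquad y_n=\lambda L_0t_n .$$

Thus $f_0=h$, $y_0=0$ and $y_{n+1}=y_n+f_n$. We begin with the hypotheses of [1].

**Theorem 2.3.** *Let $\omega_0(t)=L_0t$, $\omega\equiv\infty$ and $q=(1-\gamma)/2$. There is a number $H(\gamma)$ with*

$$q^2+\tfrac16q^3\le H(\gamma)\le q^2+\tfrac25q^3 \tag{2.8}$$

*such that the following hold.*

(a) *If $h<H(\gamma)$, then $t^*<q/(\lambda L_0)$ and $s_{n+1}/s_n\to\gamma+2\lambda L_0t^*<1$.*

(b) *If $h=H(\gamma)$, then $t^*=q/(\lambda L_0)$ and $n(t^*-t_n)\to1/(\lambda L_0)$.*

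(c) *If $h>H(\gamma)$, then $t^*=\infty$, and there is a planar problem with unbounded iterates.*

*In particular, (i)–(v), $h\le H(\gamma)$ and $\overline U\big(x_0,\frac{1-\gamma}{2\lambda L_0}\big)\subseteq D$ imply the conclusions of Theorem 2.1.*

*Proof.* With $w_n=q-y_n\le\frac12$, the recurrence (2.3) becomes

$$w_{n+1}=w_n-f_n,\qquad f_{n+1}=f_n\big(1-2w_n+\tfrac12f_n\big),\qquad w_0=q,\quad f_0=h. \tag{2.9}$$

All $f_n$ are positive. If some $w_n\le0$, then $f_{n+1}>f_n$, and $t^*=\infty$ by (P2). Otherwise $t^*\le q/(\lambda L_0)$. Therefore $t^*=\infty$ exactly when $f_{n+1}>f_n$ for some $n$. This is an open condition on $h$.

For $a>0$ let $\Psi_a(w)=w^2+aw^3$. For fixed $w\in(0,\frac12]$ let

$$\Delta_a(f)=f\big(1-2w+\tfrac12f\big)-\Psi_a(w-f).$$

Direct computation gives

$$\Delta_a(f)=f-\Psi_a(w)+f\big[a(3w^2-3wf+f^2)-\tfrac12f\big],\qquad \Delta_a'(f)=1-f+3a(w-f)^2 . \tag{2.10}$$

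We derive two tests from these formulas.

**(T1)** *If $w_n>0$ and $f_n\le\Psi_{1/6}(w_n)$ for some $n$, then $t^*<\infty$.*

Take $a=\frac16$ and $w=w_n$. At $f=\Psi_a(w)<w$, the bracket in (2.10) equals $-\frac1{12}w^3-\frac16f(3w-f)<0$. Since $\Delta_a$ is increasing on $[0,\frac12]$, we get $f_{n+1}<\Psi_a(w_{n+1})$. Also $w_{n+1}>0$. By induction, all $w_j$ are positive.

**(T2)** *If $w_n>0$ and $f_n>\Psi_{2/5}(w_n)$ for some $n$, then $t^*=\infty$.*

Take $a=\frac25$. For $0<w\le\frac12$ write $\Psi_a(w)=w^2z$, where $z\le\frac65$ and $wz\le\frac35$. At $f=\Psi_a(w)$ the bracket equals

$$w^2\big[\tfrac25(3-3wz+w^2z^2)-\tfrac12z\big]\ge w^2\big[\tfrac25\cdot\tfrac{39}{25}-\tfrac35\big]>0 .$$

Suppose that $t^*<\infty$. Then $0<f_j<w_j\le\frac12$ for all $j$. Put $g_j=f_j-\Psi_a(w_j)$. If $g_j>0$, integrating $\Delta_a'$ from $\Psi_a(w_j)$ to $f_j$ gives $g_{j+1}\ge(1-f_j)g_j$. Hence

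$$f_j\ge g_j\ge g_n\prod_{i\ge n}(1-f_i)>0\qquad\text{for all } j\ge n,$$

which contradicts $f_j\to0$.

By (P1), the openness noted above, and the two tests with $n=0$, the set of $h$ for which $t^*<\infty$ is an interval $(0,H(\gamma)]$, and (2.8) holds. Part (c) now follows from Theorem 2.2(b).

Let $h=H(\gamma)$. The inequality $f_n<\Psi_{1/6}(w_n)$ is impossible, because it would persist for a slightly larger $h$. Hence $\Psi_{1/6}(w_n)\le f_n\le\Psi_{2/5}(w_n)$ for all $n$. It follows that $w_n\to0$ and

$$\frac1{w_{n+1}}-\frac1{w_n}=\frac{f_n}{w_nw_{n+1}}\to1 .$$

Thus $nw_n\to1$, which is (b).

If $h<H(\gamma)$, termwise comparison with the critical sequence gives $\sum f_n\le q-(H(\gamma)-h)<q$. Then (2.9) yields (a). □

By (a) and (c), for every $h\ne H(\gamma)$ either (T1) or the condition $w_n\le0$ is met after finitely many steps. So $H(\gamma)$ can be computed to any accuracy.

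**Theorem 2.4.** *Let $\omega_0(t)=L_0t$ and $\omega(t)=Lt$, with $\kappa=L/L_0\ge1$. Put*

$$c=\frac{2(1-\gamma)}{\kappa},\qquad \nu=\Big\lceil\frac{\kappa-1}{2}\Big\rceil,$$

*and let $H_\kappa(\gamma)$ be the unique $h>0$ for which $f_\nu=c$.*

(a) *$t^*<\infty$ if and only if $h<H_\kappa(\gamma)$. In that case $s_{n+1}/s_n\to\gamma$, and $s_{n+1}\le\frac12\lambda Ls_n^2$ if $\gamma=0$. If $h\ge H_\kappa(\gamma)$, there is a planar problem with unbounded iterates.*

(b) *We have*

$$H_\kappa(\gamma)\ge\sqrt{\gamma^2+\frac{4(1-\gamma)}{\kappa}}-\gamma, \tag{2.11}$$

*with equality if and only if $\kappa\le\big(3+\sqrt{8+\gamma^2}\,\big)/(1+\gamma)$.*

(c) *$H_\kappa(\gamma)>c$ for $\kappa>1$, and $H_\kappa(\gamma)>H(\gamma)$ for all $\kappa$. Moreover, $H_\kappa(\gamma)\downarrow H(\gamma)$ as $\kappa\to\infty$.*

*Proof.* The recurrence is $f_{n+1}=\gamma f_n+E(y_n,f_n)$, where

$$E(y,f)=\int_0^f\min\{\kappa\tau,\,2y+\tau\}\,d\tau .$$

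We have $\frac12f^2\le E(y,f)\le\frac12\kappa f^2$. The second inequality is an equality exactly when $(\kappa-1)f\le2y$. As a function of $h$, each $f_n$ is continuous and strictly increasing from $0$ to $\infty$. Hence $H_\kappa(\gamma)$ is well defined.

(a) Note that $\gamma+\frac12\kappa c=1$. If $f_n<c$ for some $n$, the bound $f_{j+1}\le(\gamma+\frac12\kappa f_j)f_j$ shows that $f_j$ decreases geometrically for $j\ge n$. The stated rates follow.

If instead $f_\nu\ge c$, then $f_0,\dots,f_\nu\ge c$ by what was just shown. Hence $2y_\nu\ge2\nu c\ge(\kappa-1)c$. By induction, $f_{n+1}\ge\gamma c+E(y_\nu,c)=c$ for all $n\ge\nu$. Thus $t^*=\infty$, and Theorem 2.2(a) applies.

(b) We have $f_1=\gamma h+\frac12h^2$. The right side $h_1$ of (2.11) is the value of $h$ at which $f_1=c$, so (2.11) holds.

Let $h=h_1$, so that $y_1=h_1$. If $(\kappa-1)c\le2h_1$, then $f_n=c$ for all $n\ge1$, and $H_\kappa(\gamma)=h_1$. Otherwise $f_2<c$, and $H_\kappa(\gamma)>h_1$.

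With $z=\frac12(\kappa-1)c$, the condition $z\le h_1$ is equivalent to $\gamma z+\frac12z^2\le c$, that is, to

$$(1+\gamma)\kappa^2-6\kappa+1-\gamma\le0 .$$

For $\kappa\ge1$ this is the stated range.

(c) If $\kappa>1$ and $h=c$, then $f_1<c$. Hence $H_\kappa(\gamma)>c$. By (P1), $H_\kappa(\gamma)$ is nonincreasing in $\kappa$, and $t^*<\infty$ at $h=H(\gamma)$. Hence $H_\kappa(\gamma)>H(\gamma)$ by (a).

If $h>H(\gamma)$, the sequence (2.9) increases at some step. The same is then true of the present sequence for large $\kappa$, so $H_\kappa(\gamma)\le h$. □

**Remark 2.5.** Take $\eta=\|F(x_0)\|$. The right side of (1.5) satisfies

$$2\big(\sqrt{5-\gamma}-2\big)^2<\frac{(1-\gamma)^2}{8}<\frac12H(\gamma).$$

So Theorem 2.3 more than doubles the admissible residual in [1, Theorem 2.1], under the same assumptions on $F$ and $A$.

The ball and the error bounds are also at least as good. The proof in [1] uses numbers $r$ and $\delta<1$ with $\delta=\gamma+2\lambda L_0r+\frac12h$ and $r(1-\delta)=\lambda\eta$. Induction in (2.3) gives $t_n\le r$ and $s_n\le\lambda\eta\delta^n$. Therefore $t^*-t_n\le r\delta^n$, which is the bound of [1].

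Polyak's condition (1.4) is $h<c$. By Theorem 2.4, it is optimal when $L_0=L$ and in no other case.

**Remark 2.6.** The thresholds do not depend on the use of the maximum norm. In Step 4 of the proof of Theorem 2.2, the first coordinates of the iterates are independent of $K$. With the Euclidean norm, (i)–(iii) remain true, and (iv) holds with $\lambda(1+\varepsilon)$ once $K$ is large.

If $h$ strictly exceeds $H(\gamma)$ or $H_\kappa(\gamma)$, respectively, we can run the construction with a slightly smaller $\lambda$. This gives a problem on the Euclidean plane with unbounded iterates.

For a general center modulus there is a simple sufficient condition.

**Corollary 2.7.** *Assume (i)–(v), and suppose that for some $\rho>0$,*

$$\lambda\eta+2\lambda\int_0^\rho\omega_0(t)\,dt\le(1-\gamma)\rho\qquad\text{and}\qquad \overline U(x_0,\rho)\subseteq D .$$

*Then $t^*\le\rho$, and the conclusions of Theorem 2.1 hold. If $\omega_0(t)=L_0t^p$ with $p>0$ and $\rho=\big(\frac{1-\gamma}{2\lambda L_0}\big)^{1/p}$, the first condition is $\lambda\eta\le\frac{p}{p+1}(1-\gamma)\rho$.*

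*Proof.* Let $\psi(t)=\lambda\eta-(1-\gamma)t+2\lambda\int_0^t\omega_0(\tau)\,d\tau$. Then $s_0=\psi(0)$, and (2.3) gives

$$s_{n+1}\le s_n+\psi(t_{n+1})-\psi(t_n).$$

Hence $s_n\le\psi(t_n)$ for all $n$. The function $t+\psi(t)$ is nondecreasing, so $t_n\le\rho$ implies $t_{n+1}\le\rho+\psi(\rho)\le\rho$. □

We end the section with two concrete methods.

**Corollary 2.8.** *Assume (i), (ii) and (v), and let $0<a_-\le a_n\le a_+$. Consider either of the following methods.*

(a) *$x_{n+1}=x_n-a_nz(x_n)$, where $a_+<2$, $F'(x)z(x)=F(x)$ and $\|z(x)\|\le\beta\|F(x)\|$ on $D$. Put $\gamma=\max\{1-a_-,\,a_+-1\}$ and $\lambda=a_+\beta$.*

(b) *$x_{n+1}=x_n-a_nF'(x_n)^*F(x_n)$, where $X$ and $Y$ are Hilbert spaces, $\xi\|y\|\le\|F'(x)^*y\|\le M\|y\|$ for $x\in D$ and $y\in Y$, $0<\xi\le M$, and $a_+<2/M^2$. Put $\gamma=\max\{1-a_-\xi^2,\,a_+M^2-1\}$ and $\lambda=a_+M$.*

*If $t^*<\infty$ and $\overline U(x_0,t^*)\subseteq D$, then the conclusions of Theorem 2.1 hold. For the methods in (a) with a constant step $a\in[1,2)$, the criterion is optimal in the sense of Theorem 2.2(c).*

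*Proof.* In (a), conditions (iii) and (iv) are immediate. In (b), the spectrum of $F'(x)F'(x)^*$ lies in $[\xi^2,M^2]$, so $\|I-a_nF'(x)F'(x)^*\|\le\gamma$. This gives (iii), and (iv) is clear.

The extremal problems satisfy $F'A=(1+\gamma)F$. They are therefore instances of (a), with $a=1+\gamma$ and $z=A/a$. □

## 3. Examples

The first example has no Lipschitz constant near $x_0$. In the second, both constants are used. The third displays an extremal problem. In all three, $\gamma=0$ and $\lambda=1$, and comparisons with (1.4) and (1.5) are made with the same constants.

**Example 3.1.** Let $D=X=Y=\mathbb R^d$ with the Euclidean norm, and let $x_0=0$. Let $B$ be a matrix with $\langle By,y\rangle\ge\|y\|^2$ for all $y$. Define

$$F(x)=Bx+g(x)-b,\qquad g(x)_i=\int_0^{x_i}|t|\sin^2(1/t)\,dt .$$

The derivative is not Lipschitz in any neighborhood of $0$, so (1.4) is unavailable. However, $L_0=1$, and $\|F'(x)^{-1}\|\le1$ everywhere. For Newton's method we therefore have $h=\|b\|$, and (1.5) requires $\|b\|\le0.111\ldots$.

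We run (2.9) with $w_0=\frac12$.

* For $h=0.295$ we get $w_2=0.1614875$ and $f_2<0.02662<0.02678<\Psi_{1/6}(w_2)$, so (T1) applies.
* For $h=0.296$ we get $w_4=0.11465\ldots$ and $f_4>0.01384>0.01375>\Psi_{2/5}(w_4)$, so (T2) applies.

Hence $0.295\le H(0)<0.296$. By Theorem 2.3, Newton's method converges whenever $\|b\|\le0.295$.

**Example 3.2.** Let $F(x)=2x-\sin x-b$ on $\mathbb R$, let $x_0=0$, and use Newton's method. Here $F'\ge1$ and $L=1$. Since $\sup_{x\ne0}(1-\cos x)/|x|=0.72\ldots$, we may take $L_0=\frac34$.

Condition (1.5) requires $|b|\le0.148\ldots$, and (1.4) requires $|b|<2$. Theorem 2.4 gives quadratic convergence for

$$|b|<\frac{2}{\sqrt{L_0L}}=\frac4{\sqrt3}=2.309\ldots .$$

**Example 3.3.** Let $\varphi(u)=0$ for $u\le0$ and $\varphi(u)=u$ on $[0,1]$. On $[1,\infty)$, let $\varphi$ be the piecewise linear function with value $1$ at the integers and value $-1$ at the half-integers. On $\mathbb R^2$ with the maximum norm, take $x_0=0$ and

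$$F(u,v)=-b+\int_0^u\varphi(\tau)\,d\tau+2v,\qquad A=\Big(-|F|,\ \frac{F+|F|\varphi(u)}{2}\Big),\qquad b>0 .$$

Then $F'A=F$, $\|A\|\le|F|$, $L_0=1$ and $L=4$. By Theorem 2.4(b), $H_4(0)=1$. The iterates therefore converge quadratically for every $b<1$, whereas (1.4) covers only $b<\frac12$.

For $b=1$ the iterates are

$$x_1=(1,\tfrac12),\quad x_2=(\tfrac32,0),\quad x_3=(2,\tfrac12),\quad x_4=(\tfrac52,0),\ \dots$$

and $F(x_n)=(-1)^{n+1}/2$ for all $n\ge1$. So the method diverges at the threshold itself.

## References

[1] I.K. Argyros and S. George, *An extension of a theorem by B.T. Polyak on gradient-type methods*, Nonlinear Funct. Anal. Appl., **18(3)** (2013), 411–420.

[2] I.K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity, **28** (2012), 364–387.

[3] R.S. Dembo, S.C. Eisenstat and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., **19** (1982), 400–408.

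[4] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program., **145** (2014), 451–482.

[5] J.M. Gutiérrez and M.A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal., **20** (2000), 521–532.

[6] J.M. Gutiérrez, Á.A. Magreñán and N. Romero, *On the semilocal convergence of Newton–Kantorovich method under center-Lipschitz conditions*, Appl. Math. Comput., **221** (2013), 79–88.

[7] L.V. Kantorovich and G.P. Akilov, Functional Analysis in Normed Spaces, Pergamon Press, New York, 1964.

[8] B.T. Polyak, *Gradient methods for solving equations and inequalities*, USSR Comput. Math. Math. Phys., **4(6)** (1964), 17–32.

[9] B. Polyak and A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, Optim. Methods Softw., **35** (2020), 1272–1303; arXiv:1703.07810.

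[10] P.P. Zabrejko and D.F. Nguen, *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim., **9** (1987), 671–684.
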